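# k-Means on Accumulating Data: Optimal Dimension-Free Rates of Convergence to Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heuristics for $k$-means seek a stationary configuration, in which every center is the mean of its own cell. When the data are $n$ samples from a distribution, this property is wanted for the distribution itself. Without regularity assumptions, the known bounds on the squared stationarity error either grow with the dimension or decay as $n^{-1/2}$. We determine the optimal rate by running local search on a dataset that accumulates over rounds. For distributions on the unit ball in any dimension, we show that: 1) If relocating one center cannot appreciably improve the empirical cost, the population Lloyd residual is $\tilde O(k/n)$. 2) A polynomial-time spectral rule keeps the squared population gradient at $\tilde O(k/n)$ in every round, under any sample collection schedule. 3) For methods that preserve the quality of their seeds, the first rate is optimal in $k$ and $n$ and the second is optimal in $n$, up to logarithms. 4) The local optima of Lloyd and Hartigan admit no dimension-free polynomial rate.

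## I. Introduction

Minimizing the $k$-means cost is NP-hard. Practical methods, such as those of Lloyd [2] and MacQueen [3], instead improve a set of seeds until each center is close to the mean of the points assigned to it. Whether this remains true for fresh data is a separate matter. The cells are chosen after seeing the sample, and the assignment of a point is discontinuous in the centers.

Pollard [4] proved consistency of the global empirical minimizer and raised the question of locally optimal partitions. Dasgupta, Mahajan and So [5] proved that a class of online methods approaches the stationary points of the population cost, and left rates open. We settle the minimax form of the rate question: *how many samples are needed to turn given seeds into a nearly stationary configuration, for an arbitrary bounded distribution in arbitrary dimension?*

### A. Related work

One line of work analyzes the iterations. Tang and Monteleoni [6] obtained an $O(1/t)$ rate on a fixed finite dataset, with constants depending on that dataset. Portales, Cazelles and Pauwels [7] proved convergence of Lloyd's iterates for a known, sufficiently regular density. For sampled data, the quadratic upper bound of [5] and the analysis of stochastic gradient descent in [8] give a squared gradient norm of order $n^{-1/2}$.

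A second line studies the excess cost of the empirical minimizer, which bounds its stationarity error. This excess is $\tilde O(\sqrt{k/n})$ in any dimension [9], [10]; see also [11]. Its minimax order is $n^{-1/2}$ [12], so this route cannot give a faster rate. Rates of order $1/n$ are known under a margin condition on the distribution [13].

A third approach is uniform convergence of gradients. Vapnik–Chervonenkis theory gives a squared error of $\tilde O(\mathrm{poly}(k)\,d/n)$ in dimension $d$. Foster, Sekhari and Sridharan [14] showed that dependence on $d$ is unavoidable for some nonsmooth losses, and that a margin assumption removes it. We also use margins, but we derive them from local optimality.

### B. Motivation and contribution

Liang, Chen and Jiang [1] study federated learning in which every round adds samples to a cumulative dataset. They split the cumulative loss into an old and a new part, which lets a descent inequality telescope although the objective keeps changing. We apply this scheme to clustering. Reusing all earlier samples makes the faster rate possible, and the split bounds the work over the whole stream. Our main task is to prove that this reuse does not overfit. The contributions are the following.

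- **Generalization of local optimality:** We identify a stability property that gives a population stationarity error of $\tilde O(k/n)$, with no dependence on the dimension and no margin or density assumption. The bound also covers the global empirical minimizer.
- **Convergence on accumulating data:** We give two rules that maintain stability under any schedule. One of them runs in polynomial time.
- **Optimality:** We prove minimax lower bounds, and we show that the classical stopping rules do not suffice.

Several ingredients come from earlier work. Nested batches for $k$-means appear in [15], and single-center swaps in [16]. Telgarsky and Vattani [17] showed that Hartigan's single-point transfers leave a gap between clusters. Rounding an eigenvector to a set at logarithmic loss is familiar from spectral graph theory [18]. Our covering bound uses the discrepancy construction of kernel coresets [19], [20] and the binary rounding of [21].

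## II. System Model

### A. Learning task

Let $k\ge2$ and let $X\sim P$ take values in $\mathbb R^d$. For centers $w=(w_1,\dots,w_k)$ and a dataset $\mathcal S$, put
$$f(w;x)=\min_j\|x-w_j\|^2,\qquad F(w)=\mathbb E f(w;X),\qquad F(w;\mathcal S)=\frac1{|\mathcal S|}\sum_{x\in\mathcal S}f(w;x).$$
Datasets are indexed, so repeated points count separately. Let $j(x)$ be the smallest index of a nearest center, and define
$$p_j=\Pr(j(X)=j),\qquad g_j=\mathbb E\big[(X-w_j)\mathbf 1\{j(X)=j\}\big].$$
We write $\nabla F(w)=-2(g_1,\dots,g_k)$. This is the gradient of $F$ whenever ties have probability zero. For $\theta\in[0,1]$, we measure stationarity by
$$R_\theta(w)=\sum_{j=1}^k\frac{\|g_j\|^2}{p_j+\theta},\qquad 0/0:=0.$$
The *Lloyd residual* $R_0$ is the mass-weighted sum of squared distances from the centers to the means of their cells. The weaker measure $R_1$ controls the gradient, since $\|\nabla F\|^2\le 8R_1\le 8R_0$.

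The learner receives seeds $w^0$. It must make the stationarity error small without making $F$ appreciably larger than $F(w^0)$. The second requirement excludes the trivial answer that puts every center at the overall mean.

### B. Accumulating framework

The signed margin of $x$ for center $j$ is
$$\phi_j(x)=\min_{l\ne j}\|x-w_l\|^2-\|x-w_j\|^2 .$$
Write $z^+=\max(z,0)$. For $A\subseteq\mathcal S$, define
$$Y_j(A)=\sum_{x\in A}(x-w_j),\qquad \ell_j(A)=\sum_{x\in\mathcal S}\phi_j^+(x)-\sum_{x\in A}\phi_j(x)\ge0 .$$
A *move* $(j,A)$, with $A\neq\emptyset$, replaces $w_j$ by the mean of $A$. Its *gain* is $\|Y_j(A)\|^2/|A|-\ell_j(A)$.

Starting from $\mathcal S_0=\emptyset$, round $t$ has three steps.

1. **Sample collection:** Draw a batch $\mathcal D_t$ of size $D_t\ge1$, which may depend on the past. Set $\mathcal S_t=\mathcal S_{t-1}\cup\mathcal D_t$ and $S_t=|\mathcal S_t|$.
2. **Warm start:** Take whichever of $w^{t-1}$ and $w^0$ has the smaller cost on $\mathcal S_t$.
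3. **Local search:** Apply accepted moves on $\mathcal S_t$ until there is none. Output the resulting centers $w^t$.

### C. Center update for the exact rule

The exact rule accepts any move with gain greater than $1$. Finding one may require a search over all subsets.

### D. Center update for the spectral rule

Let $n=S_t$. For each $j$, put $A_j=\{x\in\mathcal S_t:\phi_j(x)>0\}$ and
$$b_x=|\phi_j(x)|+\frac1n,\qquad y_x=\begin{cases}w_j-x,&x\in A_j,\\ x-w_j,&x\notin A_j,\end{cases}\qquad H=\sum_{x\in\mathcal S_t}\frac{y_xy_x^\top}{b_x}.$$
Compute a unit vector $u$ with $u^\top Hu\ge\lambda_{\max}(H)/2$, and sort the points by $\xi_x=\langle y_x,u\rangle/b_x$. The candidates are the moves $(j,A_j\triangle T)$, where $T$ is a prefix or suffix of this order, possibly empty. The rule accepts any candidate with gain greater than $1/n$.

## III. Convergence Analysis and Performance Evaluation

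### A. Assumptions and preliminaries

**Assumption 1 (Bounded data).** The samples are independent with law $P$, and $\|X\|\le1$ almost surely.

**Assumption 2 (Seeds).** The seeds lie in the unit ball and are independent of the samples.

We condition on the seeds throughout. A configuration is *admissible* for $\mathcal S$ if its centers lie in the convex hull of $\mathcal S$ and the seeds. Every iterate is admissible, so $0\le f\le4$ and $|\phi_j|\le4$. The letters $c,C$ and the symbol $\lesssim$ involve only positive absolute constants. The notation $\tilde O$ hides logarithms, none of which involves $d$.

The first lemma uses the split of [1] to bound the work.

**Lemma 1.** *During the first $t$ rounds together, the exact rule makes at most $4S_t$ moves and the spectral rule at most $4S_t^2$.*

*Proof.* See Appendix A.

**Definition 1 (Stability).** Let $\Lambda\ge1$, $\theta\in[0,1]$ and $|\mathcal S|=n$. A configuration is *$(\Lambda,\theta)$-stable* on $\mathcal S$ if
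$$\|Y_j(A)\|^2\le\Lambda\,(|A|+\theta n)\,(\ell_j(A)+1)\qquad\text{for all }j\text{ and all }A\subseteq\mathcal S.\tag{1}$$

**Lemma 2.** *On $\mathcal S_t$, the output of the exact rule is $(1,0)$-stable, and that of the spectral rule is $(C\log(2S_t),1)$-stable.*

*Proof.* See Appendix B.

### B. Generalization of stable configurations

The following theorem is our main result.

**Theorem 1.** *Let $\mathcal S$ consist of $n$ samples, let $\delta\in(0,1)$, and put $L=\log(3n/\delta)$. With probability at least $1-\delta$, every admissible $w$ satisfies*
$$|F(w)-F(w;\mathcal S)|\le CL\sqrt{k/n},\tag{2}$$
*and, for all $\Lambda$ and $\theta$, every admissible $(\Lambda,\theta)$-stable $w$ satisfies*
$$R_\theta(w)\le \frac{C\Lambda kL^7}{n}.\tag{3}$$

*Proof.* See Appendix C.

Informally, two estimates balance. Stability forces the points with margin about $r$ to have second moment $\tilde O(r)$ in each direction, since otherwise a center could profitably move that way. Describing all margins to accuracy $r$ takes $\tilde O(k/r)$ bits. The product is $\tilde O(k)$ at every scale.

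An admissible empirical minimizer has no move with positive gain, so it is $(1,0)$-stable. Its Lloyd residual is therefore $\tilde O(k/n)$, even when its excess cost is of order $n^{-1/2}$.

### C. Convergence analysis for the two rules

**Theorem 2.** *Put $L_t=\log(3S_t/\delta)$. For either rule and any schedule, with probability at least $1-\delta$, every round satisfies*
$$F(w^t)\le F(w^0)+CL_t\sqrt{k/S_t}$$
*together with*
$$R_0(w^t)\le \frac{CkL_t^7}{S_t}\quad\text{(exact rule)},\qquad \|\nabla F(w^t)\|^2\le\frac{CkL_t^8}{S_t}\quad\text{(spectral rule)}.$$

*Proof.* For each $n$, apply Theorem 1 to the first $n$ samples with failure probability $\delta/(2n^2)$. The stationarity bounds follow from Lemma 2. The warm start gives $F(w^t;\mathcal S_t)\le F(w^0;\mathcal S_t)$, and (2) applies to both sides. ∎

### D. Performance analysis and discussion

*1) Optimality.* No method can improve these rates in $n$ by more than logarithms.

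**Theorem 3.** *Let $n\ge k$ and $d=k+1$. There are seeds $w^0$ such that, for every possibly randomized estimator $\hat w$ using $n$ samples, some $P$ has the following property. With probability at least $1/6$, either $F(\hat w)>F(w^0)+c$, or both*
$$R_0(\hat w)\ge ck/n\qquad\text{and}\qquad\|\nabla F(\hat w)\|^2\ge c/n .$$

*Proof.* See Appendix D.

Theorems 2 and 3 together determine the sample complexity.

**Corollary 1.** *Let $\varepsilon$ be below an absolute constant. Uniformly over dimensions, distributions and seeds, $\tilde\Theta(k/\varepsilon^2)$ samples are necessary and sufficient to obtain $R_0(w)\le\varepsilon^2$ and $F(w)\le F(w^0)+\varepsilon$ with probability $0.9$.*

The dimension-free, distribution-free bounds in Section I-A scale as $\varepsilon^{-4}$.

*2) Comparison with classical stopping rules.* Condition (1) cannot be replaced by the stopping condition of Lloyd or Hartigan.

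**Proposition 1.** *Let $k=2$. For infinitely many $n$ there is a distribution such that, with probability tending to one, the sample has a configuration $w$ with these properties: it is a fixed point of Lloyd's algorithm without ties, no single-point transfer improves its partition, and $\|\nabla F(w)\|\ge c/\log n$.*

*Proof.* See Appendix E.

*3) Computational complexity.* A spectral search needs $k$ approximate eigenvectors, $k$ sorts and $O(kS_t)$ candidate evaluations. By Lemma 1, the first $t$ rounds need at most $4S_t^2+t$ searches. The total number of arithmetic operations is polynomial in $S_t$, $k$ and $d$. The bound has the same order as that for a single run on the final dataset.

## IV. Conclusion

Local search on accumulating data reaches a population Lloyd residual of $\tilde O(k/n)$ in any dimension, and this is minimax optimal up to logarithms. A spectral rule attains the optimal dependence on $n$ for the gradient in polynomial time.

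Three questions remain. We do not know whether the optimal bound on $R_0$ is attainable in polynomial time. Our upper and lower bounds for the squared gradient differ by a factor $k$, besides logarithms. Finally, our methods store their samples, so we do not determine the rates of the fixed-memory recursions in [3], [5].

## Appendix A: Proof of Lemma 1

Put $q(x)=\min_{l\ne j}\|x-w_l\|^2$. Before the move $(j,A)$, the total cost is $\sum_x(q-\phi_j^+)$. After it, assign $A$ to its mean $\bar x_A$ and every other point to the nearest remaining center. The new total cost is at most
$$\sum_{x\notin A}q+\sum_{x\in A}\|x-\bar x_A\|^2=\sum_xq-\sum_{x\in A}\phi_j-\frac{\|Y_j(A)\|^2}{|A|}.$$
Thus a move lowers the total cost by at least its gain.

The split into old and new samples reads
$$S_tF(w;\mathcal S_t)=S_{t-1}F(w;\mathcal S_{t-1})+D_tF(w;\mathcal D_t).$$
Let $\Phi_t=S_tF(w^t;\mathcal S_t)$ and $\Phi_0=0$. Taking $w=w^{t-1}$ shows that the gains of round $t$ sum to at most $\Phi_{t-1}-\Phi_t+4D_t$. All gains through round $t$ therefore sum to at most $4S_t$. Each exceeds $1$ under the exact rule and $1/S_t$ under the spectral rule. ∎

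## Appendix B: Proof of Lemma 2

For the exact rule, (1) is the stopping condition.

For the spectral rule, fix $j$ and write $b(T)=\sum_Tb_x$ and $y(T)=\sum_Ty_x$. Every $T\subseteq\mathcal S_t$ satisfies
$$Y_j(A_j\triangle T)=Y_j(A_j)+y(T),\qquad \ell_j(A_j\triangle T)=\sum_T|\phi_j| .$$
At termination, each prefix or suffix $T$ obeys $\|Y_j(A_j\triangle T)\|^2\le n\sum_T|\phi_j|+1$. This is trivial if $A_j\triangle T$ is empty. Taking $T=\emptyset$ gives $\|Y_j(A_j)\|\le1$. For a nonempty prefix or suffix we have $nb(T)\ge n\sum_T|\phi_j|+1$, and hence
$$\|y(T)\|\le2\sqrt{n\,b(T)}.$$

Order the points so that $\xi_1\ge\xi_2\ge\cdots$, and let $T_i$ be the first $i$ points. If $\xi_i>0$, then $\xi_ib(T_i)\le\langle y(T_i),u\rangle$, so $\xi_i^2\le4n/b(T_i)$. Since $1/n\le b(T_i)\le5n$,
$$\sum_{\xi_i>0}b_i\xi_i^2\le4n\sum_i\frac{b_i}{b(T_i)}\le4n\big(1+\log(5n^2)\big).$$
Suffixes give the same bound for negative $\xi_i$. As $u^\top Hu=\sum_ib_i\xi_i^2$, we obtain $\lambda_{\max}(H)\lesssim n\log(2n)$.

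Now let $A=A_j\triangle T$ be arbitrary. By Cauchy–Schwarz, $\|y(T)\|^2\le\lambda_{\max}(H)\,b(T)$, and $b(T)\le\ell_j(A)+1$. Therefore
$$\|Y_j(A)\|^2\le2+2\|y(T)\|^2\lesssim n\log(2n)\,(\ell_j(A)+1).\qquad∎$$

## Appendix C: Proof of Theorem 1

We may assume $k\le n$, since both bounds are trivial otherwise. We use two published results.

- **Banaszczyk [22].** If a convex body in Euclidean space has standard Gaussian measure at least $1/2$, then any finite family of vectors of norm at most $1/5$ has a signed sum in that body.
- **Talagrand [23].** If $\sigma$ is uniform on $\{\pm1\}^n$ and $\mathcal A\subseteq\{\pm1\}^n$ is nonempty, then $\mathbb E\exp\big(\mathrm{dist}(\sigma,\mathrm{conv}\,\mathcal A)^2/16\big)\le1/\Pr(\mathcal A)$, where the distance is Euclidean.

Let $\mathcal S'$ be an independent batch of $n$ samples and let $Z=\mathcal S\cup\mathcal S'$. Pair the $i$th points of the two batches. Swapping within pairs preserves the joint law. We may therefore fix the pairs and let independent fair signs decide which member of each belongs to $\mathcal S'$. Put $s_x=1$ on $\mathcal S'$ and $s_x=-1$ on $\mathcal S$.

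Let $K=kL^2$. A *scale* is one of the numbers $4,2,1,\dots,r_0$, where $r_0\in(1/(2n),1/n]$. There are $O(L)$ scales.

### 1) Approximating the centers

Let $z_1,\dots,z_N$, with $N\le3n$, list $Z$ and the seeds. Let $\mathcal H$ be the convex hull of these points and $0$.

For each scale $r$, we construct a subset of $\mathcal H$ of size at most $\exp(CL^2/r)$ that contains, for every $z\in\mathcal H$, a point $\bar z$ with
$$|\langle z-\bar z,x\rangle|\le r/32\qquad\text{for all }x\in\mathcal H.\tag{4}$$

In the span of the $z_i$, the body $\{y:\max_i|\langle y,z_i\rangle|\le\sqrt{2\log(4N)}\}$ has Gaussian measure at least $1/2$. By Banaszczyk's theorem, every subfamily of the $z_i$ has a signed sum whose inner products with all points of $\mathcal H$ are $O(\sqrt L)$. After reversing all signs if necessary, the signs have nonpositive sum.

Write $z=\sum\alpha_iz_i$ with $\alpha_i\ge0$ and $\sum\alpha_i\le1$. Round the weights down to dyadic rationals, with arbitrarily small error. Suppose they are multiples of $2^{-l}$. Change those that are odd multiples by $\pm2^{-l}$, using the signs above. The weights stay nonnegative, their sum does not increase, and they become multiples of $2^{-l+1}$.

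Repeat until the weights are multiples of $2^{-m}$. The total error is $O(2^{-m}\sqrt L)$, and there are at most $(N+1)^{2^m}$ outcomes. Taking $2^m$ of order $\sqrt L/r$ gives (4).

Consider pairs $(w,v)$ with $w_j\in\mathcal H$ and $w_j+v_j\in\mathcal H$ for all $j$. Put
$$h_j(x)=\langle x-w_j,v_j\rangle,\qquad\text{so that } |h_j|\le4 .$$
Replace these $2k$ points by their approximations from (4). This changes each squared distance $\|x-w_j\|^2$ by at most $4r/32$, and each $h_j$ by at most $6r/32$.

We obtain a family $\mathcal N_r$ of at most $e^{CK/r}$ pairs, independent of the signs. For each $(w,v)$, some member has functions $\phi_j^r,h_j^r,f^r$ within $r/4$ of $\phi_j,h_j,f$ on $Z$. For the value $r=8$ we use the zero functions by convention.

### 2) Three uniform events

With probability at least $1-\delta/n$, the following all hold.

**(E1)** For all scales $a\le r$, all members of $\mathcal N_a$ and all $J\subseteq\{1,\dots,k\}$, both of the sets
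$$B=\bigcup_{j\in J}\{x\in Z:\phi_j^a\ge a/2\},\qquad B=\bigcup_{j\in J}\{x\in Z:|\phi_j^a|\le5r/4,\ |h_j^a|\ge3a/4\}$$
satisfy $|B|\le3\min(|B\cap\mathcal S|,|B\cap\mathcal S'|)+CK/a$.

**(E2)** For each scale $r$ and all members of $\mathcal N_r$ and $\mathcal N_{2r}$, put
$$T_j^r=\{x\in Z:\phi_j^r\ge r\}\setminus\{x\in Z:\phi_j^{2r}\ge2r\}.$$
Then $s=\bar s+e$ for some $\bar s,e\in\mathbb R^Z$ with
$$\|e\|_\infty\le2,\qquad\|e\|_2^2\le \frac{CK}r,\qquad \sum_j\frac1{|T_j^r|}\Big\|\sum_{x\in T_j^r}\bar s_x\,(x,1)\Big\|^2\le8k .$$
Here $(x,1)\in\mathbb R^{d+1}$, and empty sets are omitted.

**(E3)** For the same members, if $|f^r-f^{2r}|\le r$ on $Z$, then $\big|\sum_Zs_x(f^r-f^{2r})\big|\le C\sqrt{nKr}$.

To verify (E1), note that $\mathbb E\exp(\pm\frac23\sum_Bs_x)\le e^{2|B|/9}$ for a fixed $B$. Thus $|\sum_Bs_x|\le|B|/3+3u/2$ except with probability $2e^{-u}$.

For (E2), the displayed quadratic form, evaluated at $s$, has mean at most $4k$. It is therefore at most $8k$ on a set of signs of probability at least $1/2$, and also on the convex hull of that set. Let $\bar s$ be the nearest point of this hull. Then $\|e\|_\infty\le 2$. Each independent sign occurs twice in $s$, so Talagrand's inequality gives $\|e\|_2^2\le32u$ except with probability $2e^{-u}$.

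Event (E3) follows from Hoeffding's inequality. In each case, take $u$ to be a large multiple of $K/a$ or $K/r$ and apply a union bound.

Steps 3–5 are deterministic on these events. Fix an admissible $(\Lambda,\theta)$-stable $w$. Let $n_j'$ count the points of $\mathcal S'$ with $j(x)=j$, and let $G_j$ be the sum of $x-w_j$ over those points. For a parameter $\gamma\in(0,1]$, define
$$m_j=n_j'+\theta n,\qquad W=\sum_j\frac{\|G_j\|^2}{m_j},\qquad v_j=\frac{\gamma G_j}{m_j},\qquad\rho_j=\Lambda\|v_j\|^2,$$
with $v_j=0$ if $m_j=0$. Also put
$$U=\sum_jm_j\rho_j+KL=\Lambda\gamma^2W+KL .$$

The point $w_j+v_j$ is a convex combination of $w_j$ and points of $\mathcal S'$. Hence Step 1 applies, and we fix approximations of $(w,v)$ at all scales. Without a subscript, $\phi,h,\rho$ denote the values for the index $j(x)$. Then $\phi\ge0$ and
$$\sum_{x\in\mathcal S'}h(x)=\gamma W.\tag{5}$$
We will show that this sum is $O(L^2U)$.

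### 3) Points inside the cells

If $\phi_j\ge a$ then $\phi_j^a\ge a/2$, which in turn implies $\phi_j>0$. By (E1), at most $3\sum_{j\in J}n_j'+CK/a$ points of $Z$ have $\phi_j\ge a$ for some $j\in J$.

For any $\tau_j\ge0$,
$$\min(\phi_j^+,\tau_j)\le r_0\mathbf 1\{\phi_j>0\}+\sum_{\text{scales }a}a\,\mathbf 1\{\phi_j\ge a,\ \tau_j\ge a\}.$$
Each point has at most one positive margin. Summing over points, with $J=\{j:\tau_j\ge a\}$ at scale $a$, gives
$$\sum_j\sum_{x\in Z}\min(\phi_j^+,\tau_j)\lesssim\sum_jn_j'\tau_j+KL.\tag{6}$$

### 4) Points near the boundaries

By (1) and the inequality of arithmetic and geometric means, every vector $y$ and every $A\subseteq\mathcal S$ satisfy
$$2\langle Y_j(A),y\rangle\le\Lambda\|y\|^2(|A|+\theta n)+\ell_j(A)+1.\tag{7}$$
Take $y=\pm\lambda v_j$ with $\lambda>0$. Choosing $A$ to be the set on which the summand below is positive gives
$$\sum_{\mathcal S}(\phi_j-\lambda^2\rho_j\pm2\lambda h_j)^+\le\sum_{\mathcal S}\phi_j^++\theta n\lambda^2\rho_j+1 .$$
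Average over the two signs, using $\frac12[(p+q)^++(p-q)^+]=p^++\frac12(|q|-|p|)^+$. This yields
$$\frac12\sum_{\mathcal S}\big(2\lambda|h_j|-|\phi_j-\lambda^2\rho_j|\big)^+\le\sum_{\mathcal S}\min(\phi_j^+,\lambda^2\rho_j)+\theta n\lambda^2\rho_j+1.\tag{8}$$

Fix scales $a\le r$, and put $\lambda=4r/a$ and $J=\{j:16r\rho_j\le a^2\}$. For $j\in J$ we have $\lambda^2\rho_j\le r$. A point with $|\phi_j|\le2r$ and $|h_j|\ge a/2$ then contributes at least $r/2$ to the left side of (8).

By (6), the right sides of (8) sum over $j\in J$ to $O(\lambda^2U)$. So $O(Ur/a^2)$ points of $\mathcal S$ meet these two conditions for some $j\in J$.

Every point of the second set in (E1) meets them. That set also contains every point counted below, and $K/a\le Ur/a^2$. Hence
$$\#\{x\in Z:\ |\phi_j|\le r\text{ and }|h_j|\ge a\text{ for some }j\in J\}\lesssim Ur/a^2.\tag{9}$$

Define $\psi=h^2/\max(\phi,|h|)$, with $\psi=0$ when $h=0$. We claim that every $Q\subseteq Z$ satisfies
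$$\sum_Q\psi\lesssim\sum_Q\rho+L^2U.\tag{10}$$

Points with $|h|<r_0$ contribute at most $2$, and points with $\psi\le128\rho$ are covered by the first term. For any other point, choose scales with $a\le|h|<2a$ and $r/2<\max(\phi,|h|)\le r$. Then $a\le r$ and $128\rho<\psi\le8a^2/r$. It follows that $j(x)\in J$, so the point is counted in (9). Each of the $O(L^2)$ pairs $(a,r)$ therefore contributes $O(U)$, which proves (10).

### 5) Summing over the layers

The sets $\{\phi_j^r\ge r\}$ satisfy
$$\{\phi_j\ge5r/4\}\subseteq\{\phi_j^r\ge r\}\subseteq\{\phi_j\ge3r/4\},$$
so they grow as $r$ decreases. The layers $T_j^r$ are thus disjoint over all $j$ and $r$. On $T_j^r$ we have $j(x)=j$ and $3r/4\le\phi\le5r/2$.

Let $I_j$ be the union of the layers $T_j^r$ with $r\ge\rho_j$, and let $I=\bigcup_jI_j$. On $I_j$ we have $\phi_j\ge3\rho_j/4$. Off $I_j$ we have $\phi_j\le3\rho_j+2r_0$; this also holds when $\rho_j>4$ and $I_j$ is empty. By (6),
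$$\sum_j|I_j|\rho_j\lesssim U.\tag{11}$$

Split (5) as
$$\gamma W=\sum_{\mathcal S'\setminus I}h+\sum_{\mathcal S\cap I}h+\sum_Is_xh.\tag{12}$$

*First sum.* We have $|h|\le\psi+\phi$ and $\sum_{\mathcal S'}\rho\le U$. The bound on $\phi$ off $I$, together with (10), shows that this sum is $O(L^2U)$.

*Second sum.* Apply (7) with $A=\mathcal S\cap I_j$ and $y=v_j$. Here
$$\ell_j(A)=\sum_{\mathcal S\setminus I_j}\phi_j^+\le\sum_{\mathcal S}\min(\phi_j^+,3\rho_j+2r_0).$$
Summing over $j$ and using (6) and (11) bounds the second sum by $O(U)$.

*Third sum.* At each scale $r$, write $s=\bar s+e$ as in (E2), and consider the layers with $\rho_j\le r$. The value $h_j(x)$ is the inner product of $(x,1)$ with a vector of norm at most $\sqrt2\|v_j\|$. By Cauchy–Schwarz and (11), $\bar s$ contributes at most
$$\sqrt{8k}\,\Big(2\sum_j|I_j|\,\|v_j\|^2\Big)^{1/2}\lesssim\sqrt{kU}\le U .$$

For $e$, we use $|e_xh|\le2\psi+\phi e_x^2$. When $|h|\ge\phi$, this follows from $|e_x|\le2$. Otherwise it follows from $|e_xh|\le h^2/\phi+\phi e_x^2$. At scale $r$, the terms $\phi e_x^2$ sum to $O(r\cdot K/r)=O(K)$.

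The layers are disjoint, so the third sum is at most $O(LU)+2\sum_I\psi$. By (10) and (11), this is $O(L^2U)$.

Thus (12) gives $\gamma W\le C_0L^2(\Lambda\gamma^2W+KL)$ for an absolute constant $C_0\ge1$. Choosing $\gamma=1/(2C_0L^2\Lambda)$ yields
$$W\le4C_0^2\Lambda kL^7.\tag{13}$$

Also, for any admissible $w$, summing (E3) over the scales and using $|f-f^{r_0}|\le r_0/4$ gives
$$|F(w;\mathcal S')-F(w;\mathcal S)|\lesssim\sqrt{K/n}.\tag{14}$$

### 6) Returning to the population

By Markov's inequality, with probability at least $1-\delta$ over $\mathcal S$, the conditional probability that one of (E1)–(E3) fails is at most $1/n$. Fix such an $\mathcal S$ and an admissible $w$, and average over $\mathcal S'$.

Costs are at most $4$, so (14) gives (2). Next, $\mathbb EG_j=ng_j$ and $\mathbb Em_j=n(p_j+\theta)$. Cauchy–Schwarz then gives $nR_\theta(w)\le\mathbb EW$. Since always $W\le4n$, the bound (13) gives (3) for every stable $w$. ∎

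## Appendix D: Proof of Theorem 3

Let $e_0,\dots,e_k$ be orthonormal, and put $\beta=2^{-7}$ and $\eta=\frac18\sqrt{k/n}$. For $\omega\in\{\pm1\}^k$, let $P_\omega$ give the two atoms $\frac12e_j\pm\beta e_0$ the masses $(1\pm\eta\omega_j)/(2k)$. The seeds are $w_j^0=\frac12e_j$, so $F(w^0)=\beta^2$.

Draw $\omega$ uniformly. Guess $\omega_j$ by the sign of the $e_0$-coordinate of the center to which $\hat w$ assigns $\frac12e_j+\beta e_0$.

Two laws of the sample that differ in one sign have Kullback–Leibler divergence at most $3n\eta^2/k=3/64$. Their total variation distance is thus below $1/4$, and each guess is wrong with probability at least $3/8$. Consequently, with probability at least $1/6$, at least $k/4$ guesses are wrong. The same then holds for some fixed $\omega$.

Suppose $F(\hat w)\le2\beta^2$. Call pair $j$ *covered* if some center is within $1/8$ of $\frac12e_j$. An uncovered pair contributes at least $1/(256k)$ to $F$, so the number $u$ of uncovered pairs is at most $k/32$.

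Select one such center for each covered pair. These centers are distinct, and $u$ centers remain. A center that receives an atom of a covered pair $j$ lies within $1/8+2\beta$ of $\frac12e_j$. It can therefore receive atoms from only one covered pair.

The remaining centers thus disturb at most $u$ covered pairs. The atoms of uncovered pairs enter at most $2u$ cells. So for at least $k-4u\ge7k/8$ pairs, the cell of the selected center contains exactly that pair of atoms.

If at least $k/4$ guesses are wrong, then at least $k/8$ of these pairs have a wrong guess. Each such cell has mass $1/k$, and its center is at distance at least $\beta\eta$ from its mean. Therefore $R_0(\hat w)\ge\beta^2\eta^2/8$ and $\|\nabla F(\hat w)\|^2\ge\beta^2\eta^2/(2k)$. ∎

## Appendix E: Proof of Proposition 1

Let $M\to\infty$ through even integers, and put $m=\lceil\log^2M\rceil$ and $n=2Mm$. Let $P$ be uniform on the $2M$ atoms $\beta\sigma_ie_0+\frac12e_i$. Here $e_0,\dots,e_{2M}$ are orthonormal, $\beta$ is a small absolute constant, and exactly $M$ of the signs $\sigma_i$ are positive.

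With probability tending to one, three facts hold:

- Every atom occurs $(1+o(1))m$ times.
- The sample mean of the signs is $O(n^{-1/3})$.
- In each sign group, the $M/2$ most frequent atoms carry at least half of the group's points plus $cM\sqrt m$.

The first two follow from Bernstein's inequality. For the third, fix a pairing of the group's atoms. The excess is at least half the sum of the absolute count differences within pairs. This sum has mean of order $M\sqrt m$ and, by bounded differences, standard deviation $O(\sqrt n)$.

In each group, select atoms in decreasing order of frequency until they carry at least half of its points. At most $M/2-c'M/\sqrt m$ atoms are selected, for some $c'>0$. Cluster 1 consists of the selected positive atoms and the unselected negative atoms, and cluster 2 consists of the rest. Let $w_1,w_2$ be their sample means.

Each cluster receives half of each group's points, up to $O(m)$. Hence the cluster sizes $n_1,n_2$ are $n/2+O(m)$, and the $e_0$-coordinates of the centers differ by $O(\beta m/n)$.

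In the remaining coordinates, both centers have squared norm $(1+o(1))m/(2n)$. Twice the inner product of an atom with its own center is $(1+o(1))m/n$, and with the other center it is zero. For small $\beta$, every atom therefore has margin at least $m/(2n)$ for its own center. So $w$ is a Lloyd fixed point without ties.

Transferring a point $x$ from cluster 1 to cluster 2 changes the total cost by
$$\frac{n_2}{n_2+1}\|x-w_2\|^2-\frac{n_1}{n_1-1}\|x-w_1\|^2\ge\frac m{2n}-O(1/n)>0,$$
and the reverse transfer is symmetric.

Finally, cluster 1 contains at least $2c'M/\sqrt m$ more negative atoms than positive ones. Thus $\langle g_1,e_0\rangle\le-c'\beta/\sqrt m+O(n^{-1/3})$, which gives $\|\nabla F(w)\|\ge c/\log n$. ∎
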